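\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Tb}{\overline{T}}

\title{Rapid Mixing of Phylogenetic Markov Chains\\ with Long Branches and Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat bath Markov chains on tree topologies that use tree bisection-and-reconnection (TBR) and subtree pruning-and-regrafting (SPR). The data are generated by a single tree under the symmetric $q$-state model. \v{S}tefankovi\v{c} and Vigoda proved rapid mixing when branches are so short that a character rarely mutates twice on the whole tree. We prove rapid mixing for branch lengths that do not shrink with the number $n$ of taxa, provided the alphabet is large.

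Suppose all branch lengths lie in a fixed compact subinterval of $(0,\infty)$, and the internal ones are at most a constant smaller than $\ln 2$. Then for every tree shape, with high probability over $N\ge Cn\ln n$ characters, the TBR chain mixes in $O(n^2)$ steps. A sufficiently large constant $q$ suffices if the fitted branch lengths are confined to a fixed, sufficiently wide interval. If they are unrestricted, $q$ polynomial in $n$ suffices.

We also show that the SPR chain mixes rapidly for every generating tree, with arbitrary positive branch lengths, once $q$ is large enough in terms of that tree. Here the numbers of characters and of steps are polynomial in $n$, the reciprocal of the shortest branch length, and the exponential of the diameter. The results hold for maximum likelihood weights and for posteriors under priors with density bounded below. The alphabets required are very large, so nucleotide data are not covered.
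\end{abstract}

\section{Introduction}

This paper concerns the convergence of Markov Chain Monte Carlo (MCMC) methods for phylogenies of species that need not be closely related. Section~\ref{sec:model} defines the evolutionary model and Section~\ref{sec:chains} defines the Markov chains. Section~\ref{sec:results} reviews earlier work and states the results.

Throughout, a phylogenetic tree is an unrooted tree with $n\ge4$ labeled leaves and all other vertices of degree three. A \emph{character} assigns to each leaf a state from a set $\Omega$ of size $q$. A \emph{cherry} is a pair of leaves with a common neighbor. Deleting an edge $e$ leaves two components, and each is called a \emph{pendant subtree}. The edge $e$ is its \emph{stem}, and the endpoint of $e$ outside it is its \emph{base}.

\subsection{The Evolutionary Model and Maximum Likelihood}
\label{sec:model}

We use the symmetric model, which is the $q$-state version of the Jukes--Cantor model. Along each edge the state is resampled uniformly from $\Omega$ at rate one. An edge $e$ of length $t_e$ is described by its \emph{parameter} $\theta_e=\eee^{-t_e}$. Equivalently, each edge is independently \emph{open} with probability $\theta_e$ and \emph{closed} otherwise, and each component of open edges receives an independent uniform state. We write $\sigma_v$ for the state of vertex $v$, and $\mu_{T,\theta}$ for the distribution of the resulting character.

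The data $\D=(\chi_1,\dots,\chi_N)$ are independent samples from $\mu_{T^*,\theta^*}$, and $T^*$ is called the generating tree. The weight of a tree $T$ is its maximum likelihood,
\begin{equation}\label{eq:weight}
w(T)=\sup_\theta\ \prod_{i=1}^N\mu_{T,\theta}(\chi_i).
\end{equation}
Posterior weights are treated in Section~\ref{sec:bayes}. Given $0<\kappa\le1/4$, we consider two settings, and in each we define a number $\rho$.
\begin{itemize}
\item In the \emph{bounded setting} the supremum is over $\theta_e\in[\kappa,1-\kappa]$, and $\rho=\kappa$.
\item In the \emph{unrestricted setting} it is over all branch lengths, and $\rho=\kappa/n$.
\end{itemize}

For a pendant subtree $A$ of $T^*$, let $p(A)$ be the probability that an open path joins the base of $A$ to a leaf of $A$. The generating tree is \emph{$\kappa$-regular} if $\theta^*_e\in[\kappa,1-\kappa]$ for every edge $e$, and $p(A)\ge\kappa$ for every pendant subtree $A$.

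\subsection{SPR and TBR Markov Chains}
\label{sec:chains}

An SPR move detaches a pendant subtree from its base, suppresses the base, and attaches the stem to a new vertex on an edge of the remaining tree. A TBR move deletes an edge, suppresses the vertices of degree two, and reconnects the two components by an edge between new vertices placed on an edge of each. In both moves, a component that is a single leaf is attached at that leaf. Every SPR move is a TBR move, and a move may return the original tree. See Allen and Steel \cite{AS} for background.

A step of the \emph{Heat Bath TBR Chain} chooses a uniformly random edge. It then chooses among the trees obtainable by a TBR move that deletes this edge, with probability proportional to $w$. A step of the \emph{Heat Bath SPR Chain} of \cite{SV} chooses a uniformly random pendant subtree, and then chooses among the ways of regrafting it, again in proportion to $w$. Both chains are ergodic and reversible with respect to $\pi(T)\propto w(T)$. The \emph{mixing time} is the number of steps needed, from the worst initial tree, to come within total variation distance $1/(2\eee)$ of $\pi$.

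\subsection{Results on MCMC for Phylogenetic Reconstruction}
\label{sec:results}

In the absence of data, some chains on trees are well understood. For example, the leaf-moving chain of Aldous \cite{Aldous} mixes in $\Theta(n^2)$ steps, by a recent result of F\'eray and Teyssier \cite{FT}. For data from a mixture of trees, the mixing time can be exponential in $N$ \cite{MV,SV07}.

The closest earlier work is that of \v{S}tefankovi\v{c} and Vigoda \cite{SV}. For reversible four-state models, they proved that the Heat Bath SPR Chain mixes rapidly on data from a single tree with very short branches. Their bound on the branch lengths depends on $n$ and makes two mutations in one character negligible, and their $N$ is exponential in $n$. They proposed allowing arbitrary terminal branch lengths, and they asked whether data from a single tree with general branch lengths can make all the natural chains slow.

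SPR local search is also known to succeed for parsimony on compatible binary characters \cite{SV,UFS}, and for balanced minimum evolution on accurate distances \cite{BGHM}. For likelihood with constant branch lengths, Roch and Sly \cite{RS} analyze the global maximizer, and Clancy, Lyu and Roch \cite{CLR} analyze the optimization of branch lengths on the true topology. Neither addresses moves between topologies. Purpose-built algorithms do recover the tree in polynomial time with constant branch lengths \cite{ESSW,DMR}. Our question is whether the standard moves, guided only by the likelihood, do so as well.

We show that they do when the alphabet is large.

\begin{theorem}\label{thm:main}
Let $0<f\le g<\ln2$ and $G\ge f$. For every sufficiently small $\kappa>0$ there is a constant $C$ such that the following holds for all $n$. Let $T^*$ be any tree on $n$ taxa with internal branch lengths in $[f,g]$ and terminal branch lengths in $[f,G]$. Assume $q\ge C$ in the bounded setting, or $q\ge n^C$ in the unrestricted setting.

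If $N\ge Cn\ln n$, then with probability at least $1-\exp(-N/C)$ over the data, the Heat Bath TBR Chain has mixing time at most $Cn^2$.
\end{theorem}

Here a typical character undergoes $\Theta(n)$ mutations, and the diameter of the tree may be $\Theta(n)$. In the bounded setting, both the substitution model and the range of branch lengths stay fixed as $n\to\infty$. We know of no published polynomial mixing bound for the standard tree moves in such a regime.

The constant $\ln 2$ is the percolation threshold of the binary tree. Mossel and Steel \cite{MS} showed that it separates logarithmic from polynomial sequence length when there are infinitely many states. Mossel \cite{Mossel} and Mossel, Roch and Sly \cite{MRS} showed that reconstruction can approach this threshold for large finite $q$.

Theorem~\ref{thm:main} is a special case of the next result, which allows arbitrary branch lengths and also covers SPR.

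\begin{theorem}\label{thm:general}
There is an absolute constant $c$ such that the following holds in both settings. Let $0<\kappa\le1/4$, let the generating tree be $\kappa$-regular, and assume
\[
\ln q\ge\kappa^{-c}\ln(1/\rho),\qquad N\ge\kappa^{-c}\,n\ln n .
\]
Then each of the following holds with probability at least $1-\exp(-\kappa^cN)$ over the data.
\begin{enumerate}
\item The Heat Bath TBR Chain has mixing time at most $\kappa^{-c}n^2$, and $\pi(T^*)\ge0.99$.
\item If every path in $T^*$ has total length at most $\ln(1/\kappa)$, then the Heat Bath SPR Chain has mixing time at most $\kappa^{-c}n^2$.
\end{enumerate}
\end{theorem}

Three choices of $\kappa$ show what the hypotheses allow.

First, for Theorem~\ref{thm:main} take any $\kappa\le\min\{1/4,\ 1-\eee^{-f},\ \eee^{-G},\ 2-\eee^{g}\}$. A single leaf has $p\ge\kappa$. By induction, a larger pendant subtree with an internal stem has $p\ge\eee^{-g}(2\kappa-\kappa^2)\ge\kappa$. The complement of a leaf has a terminal stem, and so has $p\ge\kappa^2$. Thus the tree is $\kappa'$-regular for all $\kappa'\le\kappa^2$, and Theorem~\ref{thm:main} follows.

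Second, let all lengths lie in $[f,g]$ for an arbitrary constant $g$. Every pendant subtree has a leaf within $1+\log_2n$ edges of its base, so we may take $\kappa=n^{-O(1)}$. The TBR chain then mixes in polynomial time from polynomially many characters, once $\ln q$ exceeds a polynomial in $n$.

Third, every tree with shortest branch length $f>0$ and diameter $d$ satisfies the hypotheses of part~2 with $\kappa=\min\{1/4,1-\eee^{-f},\eee^{-d}\}$. Hence no choice of generating tree and branch lengths makes the SPR chain slow for all large $q$. This answers both questions of \cite{SV} mentioned above in the limit of large alphabets. It does not answer them for $q=4$.

It is known that likelihood approaches parsimony as $q\to\infty$ on a fixed data set; see Steel and Penny \cite{SP}. The error in that approximation is of order $n$ per character, so we use a local version of it, proved in Section~\ref{sec:likelihood}. The main work, in Sections~\ref{sec:spr} and~\ref{sec:move}, is to find from every wrong tree a single move whose gain does not depend on $n$. Section~\ref{sec:mixing} deduces Theorem~\ref{thm:general}. Section~\ref{sec:bayes} treats Bayesian inference, and Section~\ref{sec:discussion} lists what remains open.

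\section{Proof of Rapid Mixing}

\subsection{Overview}

Let $L=\ln q$ and $\eps=\kappa^{c_0}$, where $c_0$ is a large absolute constant. Taking $c\ge4c_0$, we have
\begin{equation}\label{eq:L}
L\ge\eps^{-4}\ln(1/\rho).
\end{equation}
We write $O^*(x)$ for a quantity of absolute value at most $\kappa^{-C}x$, where $C$ is an absolute constant that does not depend on $c_0$. Only finitely many such constants occur, and $c_0$ is chosen much larger than all of them. We write $X\lesssim Y$ for $X\le q^{O^*(\eps)}Y$, and $X\approx Y$ when $X\lesssim Y\lesssim X$. By \eqref{eq:L}, both $\ln(1/\rho)$ and $\ln L$ are at most $\eps^2L$.

Call $\theta$ \emph{admissible} if all its entries lie in $[\rho,1-\rho]$. A \emph{neighbor} of $(T,\theta)$ is obtained by making a move, giving parameter $1/2$ to the at most seven edges it creates, and keeping the other parameters. Let
\[
\Lambda(T,\theta)=\E\ln\bigl(q^n\mu_{T,\theta}(\chi)\bigr),\qquad \chi\sim\mu_{T^*,\theta^*}.
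\]
We usually omit $\theta$ from the notation. The following is our main lemma.

\begin{lemma}\label{lem:key}
Let the generating tree be $\kappa$-regular and assume \eqref{eq:L}. For every $T\ne T^*$ and every admissible $\theta$, some TBR neighbor $(T',\theta')$ satisfies
\[
\Lambda(T',\theta')\ge\Lambda(T,\theta)+\eps^2L .
\]
Under the hypothesis of part~2 of Theorem~\ref{thm:general}, some SPR neighbor does.
\end{lemma}

As in \cite{SV}, we start from two correctly assembled subtrees $A,B$ that are siblings in $T^*$ but not in $T$. With long branches, moving $B$ next to $A$ can lower the likelihood substantially. We therefore average this move with the opposite one, in the spirit of Zykov's symmetrization in extremal graph theory \cite{Zykov}. With suitable weights the average never loses at order $L$.

The average gains unless the subtrees hanging from the path between $A$ and $B$ hardly interact with each other. In that case a second symmetrization, one level higher in $T^*$, shows that one of these subtrees hangs by an edge that contributes almost nothing to the likelihood. A counting argument then finds such an edge that separates two nearby parts of $T^*$. Reconnecting that edge gives the required gain.

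\subsection{Analyzing Likelihood}
\label{sec:likelihood}

For a function $h$ on $\Omega$, write $\avg h=q^{-1}\sum_sh(s)$. We work with forests $F$ in which each leaf is either \emph{observed}, in some state $\chi(\ell)$, or \emph{missing}. Define
\[
Z(F)=\E_\sigma\prod_{\ell\text{ observed}}q\,\one[\sigma_\ell=\chi(\ell)],
\]
where $\sigma$ is drawn from the model on $F$. This is multiplicative over components, and it equals $q^n\mu_{T,\theta}(\chi)$ for a fully observed tree. We set $\Lambda(F)=\E\ln Z(F)$. In this section and the next two, the \emph{posterior} means the conditional law of the open edges and the states of $F$ given the observations.

We use three elementary facts about forests with admissible parameters.
\begin{itemize}
\item[(F1)] $Z$ is a nonnegative combination of $\theta_e$ and $1-\theta_e$, and two edges in series act as one edge with the product parameter. So a bounded number of suppressions, subdivisions and changes of admissible parameters alters $\ln Z$ by $O(\ln(1/\rho))$. We make such changes freely. In particular, we leave vertices of degree two in place when evaluating a neighbor.
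\item[(F2)] Join two components by an edge of parameter $\theta$, at vertices whose states have posterior laws $\nu$ and $\nu'$. This multiplies $Z$ by $1-\theta+\theta q\sum_s\nu(s)\nu'(s)$, which lies in $[1-\theta,q]$. Hence, on any character, the values of $\ln Z$ for a tree and a neighbor differ by at most $2L$.
\item[(F3)] Suppose a missing leaf has a stem of parameter $1/2$, and its base has posterior law $\nu$. Observing it in state $x$ multiplies $Z$ by $(1+q\nu(x))/2$. This factor lies in $[1/2,q]$, and its average over $x$ is $1$.
\end{itemize}

For a pendant subtree $S$, let $Z_S(s)$ be the expectation defining $Z(S)$, conditioned on the base having state $s$. We use two normalizations:
\[
m_S=\frac{Z_S}{Z(S)},\qquad h_S=\frac{Z_S}{\min_sZ_S(s)} .
\]
They satisfy $\avg{m_S}=1$, $\rho\le m_S\le q$, and $1\le h_S\le m_S/\rho$.

Fix $T\neq T^*$ and an admissible $\theta$. As long as $T$ and $T^*$ have a common cherry, merge it into a single leaf in both. This produces distinct trees $\Tb$ and $\Tb^*$, on at least four leaves, with no common cherry. Each of their leaves stands for a pendant subtree that has the same rooted topology in $T$ and in $T^*$. We call these subtrees \emph{blocks}.

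Now consider the process on $T^*$ that generates $\chi$. For a pendant subtree $A$, let $x_A$ be the state of its base, and let $I_A$ indicate that an open path joins the base to a leaf of $A$. Then $I_A$ is independent of the process outside $A$, including $x_A$. It takes each of its two values with probability at least $\kappa$.

To \emph{idealize} a block $A$ is to replace it by a single leaf, on a stem of parameter $1/2$, which is observed in state $x_A$ if $I_A=1$ and is missing if $I_A=0$.

\begin{lemma}\label{lem:ideal}
Let $F$ be a forest with admissible parameters in which the block $A$ is pendant. Other blocks may already be idealized. Let $F^\circ$ be the result of idealizing $A$. Then
\[
\Lambda(F)=\Lambda(F^\circ)+\E\ln Z(A)+O^*(\ln(1/\rho)).
\]
\end{lemma}

If $A$ is an entire component, the same holds trivially with $A$ replaced by an isolated leaf. The term $\E\ln Z(A)$ cancels in all our comparisons. So we may idealize any bounded number of blocks at the cost of an error $O^*(\eps^2L)$. The lemma is a quantitative form of ancestral reconstruction for large alphabets (compare \cite{Mossel,MRS}), for a likelihood computed with possibly wrong branch lengths.

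\begin{proof}
Given $I_A$ and the process outside $A$, the law of the character on $A$ is invariant under permutations of $\Omega$ that fix $x_A$. If $I_A=0$, it is invariant under all permutations.

Let $U_A=q/m_A(x_A)$, so that $1\le U_A\le q/\rho$. Define $\beta\in(0,1)$ by $(2/\rho^2)^\beta=1+\kappa/4$, and let $K=12/\kappa$. We show by induction over the pendant subtrees inside the block that
\begin{equation}\label{eq:moment}
\E[U_A^\beta\mid I_A=1]\le K .
\end{equation}
For a single leaf, $I_A=1$ implies $U_A\le1/\rho$, and \eqref{eq:moment} follows.

Otherwise, let $A_1,A_2$ be the two subtrees below the top vertex of $A$, and use subscripts $1,2$ for their quantities. The event $I_A=1$ says that the stem is open and $I_1+I_2\ge1$. On this event the top vertex has state $x=x_A$, and
\[
m_A(x)\ge\rho\,\frac{m_1(x)m_2(x)}{\avg{m_1m_2}} .
\]
Condition also on $x,I_1,I_2,U_1,U_2$. Then $m_1$ and $m_2$ are independent, and by symmetry $\E m_i(s)\le q/(q-1)$ for $s\ne x$. So the conditional mean of $U_A$ is at most $\rho^{-1}(1+2U_1U_2/q)$. By concavity, that of $U_A^\beta$ is at most
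\[
\rho^{-\beta}\bigl(1+(2U_1U_2/q)^\beta\bigr).
\]
Given $I_1+I_2\ge1$, both indicators equal $1$ with probability at least $\kappa/2$. When $I_i=0$ we use $U_i\le q/\rho$. The induction hypothesis now gives
\[
\E[U_A^\beta\mid I_A=1]\le 2+(1-\kappa/2)(1+\kappa/4)K+2q^{-\beta}K^2 .
\]
Since $1/\beta=O^*(\ln(1/\rho))$, the last term is at most $1$ by \eqref{eq:L}. The total is at most $3+(1-\kappa/4)K=K$. This proves \eqref{eq:moment}, and Jensen's inequality gives $\E[I_A\ln U_A]=O^*(\ln(1/\rho))$.

We can write $Z(F)=Z(A)\Phi(m_A)$, where $\Phi$ is a nonnegative linear functional determined by the process outside $A$. Likewise $Z(F^\circ)=\Phi(m^\circ)$, where $m^\circ=1$ if $I_A=0$, and $m^\circ=(1+q\one_{x_A})/2$ if $I_A=1$. Pointwise $m_A\ge\rho\,U_A^{-I_A}m^\circ$, which gives the lower bound on $\Lambda(F)$. By symmetry, the mean of $m_A$ given $I_A$ and the outside process is at most $4m^\circ$. Jensen's inequality then gives the upper bound.
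\end{proof}

\subsection{Analyzing SPR Moves}
\label{sec:spr}

Throughout this section we assume that $(T,\theta)$ is \emph{stuck}, meaning that every SPR neighbor has $\Lambda(T')<\Lambda(T)+\eps^2L$.

Both symmetrizations rest on one identity. For $p,p'>0$ and $\omega=p/(p+p')$, and for all real $y,y'$,
\begin{multline}\label{eq:twin}
(p+p'-pp')\bigl(\omega y+(1-\omega)y'\bigr)\\
=p(1-p')\,y+p'(1-p)\,y'+pp'\bigl((1-\omega)y+\omega y'\bigr).
\end{multline}

Let $(A,B)$ be a cherry of $\Tb^*$, and write $x=x_A=x_B$. The \emph{spine} of the cherry is the path $v_1,\dots,v_k$ in $T$ from the base of $A$ to the base of $B$. Since there is no common cherry, $k\ge2$. Each $v_i$ is the base of one further pendant subtree $S_i$, which we call a \emph{side}. Write $h_i=h_{S_i}$ and define
\[
W=\E_\sigma\prod_{i=1}^kh_i(\sigma_{v_i})\ge1,\qquad
\Theta=\prod_{i<k}\theta_{v_iv_{i+1}}\le1 .
\]
These quantities do not involve the observations in $A$ and $B$. We say that the spine is \emph{clear}, for given observations on the sides, if $W/\Theta\lesssim1$. Informally, a clear spine can carry an arbitrary state from $A$ to $B$ at almost no cost.

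\begin{lemma}\label{lem:clear}
Idealize $A$, $B$ and at most two other blocks. Then $W/\Theta\le q^\eps$ with probability $1-O^*(\eps)$.
\end{lemma}

\begin{proof}
Start with $A$ and $B$ missing. Let $r_A$, $r_B$ and $r_{AB}$ be the factors by which $Z(T)$ changes when $A$, $B$, or both are observed in state $x$. These factors are independent of $(I_A,I_B)$. By (F3),
\[
r_A,r_B\ge1/2,\qquad r_{AB}\le q\min\{r_A,r_B\}.
\]
Let $T_A$ be obtained by regrafting $B$ on the stem of $A$, and define $T_B$ symmetrically. With both leaves missing, $Z(T_A)=Z(T)$. Observing $J\ge1$ of them multiplies $Z(T_A)$ by at least $q^{J-1}r_A/4$, as we see by requiring their stems to be open. Apply \eqref{eq:twin} with $p=p(A)$, $p'=p(B)$, $y=\ln r_A$ and $y'=\ln r_B$. This gives
\begin{multline*}
\omega\Lambda(T_A)+(1-\omega)\Lambda(T_B)-\Lambda(T)\\
\ge pp'\,\E\bigl[L+(1-\omega)\ln r_A+\omega\ln r_B-\ln r_{AB}\bigr]-O^*(\eps^2L).
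\end{multline*}
The expression in brackets is nonnegative. With probability at least $\kappa$, the stem of the cherry is closed in $T^*$. In that case $x$ is uniform and independent of the sides. Restrict the expectation to this event, and regard $r_{AB}$ as a function of $x$. Since $T$ is stuck,
\begin{equation}\label{eq:fresh}
\E\bigl[L-\avg{\ln r_{AB}}\bigr]\le O^*(\eps^2L).
\end{equation}

Next fix the observations on the sides, and let $\nu$ be the posterior with $A,B$ missing. Then $r_{AB}(x)$ is the $\nu$-expectation of
\[
\tfrac14\,(1+q\one[\sigma_{v_1}=x])(1+q\one[\sigma_{v_k}=x]).
\]
For $2\le j\le k$, let $O_j$ be the event that the path $v_1,\dots,v_j$ is open, and put $g_j(x)=q^2\nu(O_j,\ \sigma_{v_1}=x)$. Given that the first closed edge of the spine is $v_iv_{i+1}$, the states of $v_1$ and $v_k$ are independent. Call their conditional laws $\nu_i,\nu_i'$, and their unconditional laws $\nu_0,\nu_0'$. Then
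\[
r_{AB}\le(1+g_j)\Bigl(1+q\sum_{i=0}^{j-1}\nu_i\Bigr)\Bigl(1+q\sum_{i=0}^{j-1}\nu_i'\Bigr).
\]
By Jensen's inequality,
\begin{equation}\label{eq:gj}
\avg{\ln r_{AB}}\le\avg{\ln(1+g_j)}+2\ln(j+1).
\end{equation}
We now treat the two settings separately.

\emph{Unrestricted setting.} Here $\ln n\le\eps^4L$. Take $j=k$, so that $g_k(x)=q\Theta\prod_ih_i(x)/W$. Given the open edges of $S_i$, the state of its base matters only if an open path joins the base to an observed leaf. In that case the contribution to $Z_{S_i}(x)$ vanishes unless the leaf has state $x$. Hence $h_i(x)=1$ whenever $x$ appears at no leaf. The at most $n$ other states contribute at most $n\ln(1+q^2)/q\le1$ to $\avg{\ln(1+g_k)}$. Therefore
\[
\avg{\ln(1+g_k)}\le L-\min\{\ln(W/\Theta),L\}+2 .
\]
By \eqref{eq:fresh} and \eqref{eq:gj}, $\E\min\{\ln(W/\Theta),L\}=O^*(\eps^2L)$. Markov's inequality finishes this case.

\emph{Bounded setting.} Take $j=\min\{k,j_0\}$, where $j_0=\lfloor L/(2\ln(1/\kappa))\rfloor-1$. Apart from $A$ and $B$, at most $j+1$ pendant subtrees $S$ hang from the path $v_1,\dots,v_j$. For these subtrees put
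\[
\psi=\sum_S\ln m_S,\qquad Y=\E_\sigma\prod_Sm_S(\sigma_{\mathrm{base}(S)}).
\]
Let $\Theta_j\le\eee^{-\kappa(j-1)}$ be the product of the parameters on this path, so that $g_j=q\Theta_j\eee^{\psi}/Y$. Each state is uniform under $\E_\sigma$, so Jensen's inequality gives $\avg\psi\le\min\{0,\ln Y\}$. Hence
\[
R:=\ln(Y/\Theta_j)-\avg\psi\ \ge\ \max\{\kappa(j-1),\ \ln(Y/\Theta_j)\}.
\]
We have $\ln g_j=L-R+\psi-\avg\psi$, and $\psi-\avg\psi\ge(j+1)\ln\kappa\ge-L/2$. It follows that
\[
\max\{\ln g_j,0\}\le L-\min\{R,L/2\}+\psi-\avg\psi .
\]
Average over $x$ and use \eqref{eq:fresh} and \eqref{eq:gj} to get $\E\min\{R,L/2\}=O^*(\eps^2L)$. This forces $j=O^*(\eps^2L)<j_0$, and so $j=k$. Then $W\le\kappa^{-k}Y$, whence $\ln(W/\Theta)\le R+O^*(\eps^2L)$. Markov's inequality again finishes the proof.
\end{proof}

Near a clear spine the likelihood has a simple form.

\begin{lemma}\label{lem:spine}
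Suppose $A,B$ are idealized, $J$ of them are observed in state $x$, and their spine is clear. Let $Z_0=\prod_i\min_sZ_{S_i}(s)$, and let $h=\prod_ih_i$.
\begin{enumerate}
\item If $J=0$, then $Z\approx Z_0$, and each spine edge is closed with posterior probability $\gtrsim1$.
\item If $J\ge1$, then $Z\approx q^{J-1}h(x)Z_0$. The event that the spine is open and has state $x$ has posterior probability $\gtrsim1$. If $J=2$, its complement has posterior probability $\lesssim1/q$.
\item The spine remains clear if a side is deleted.
\end{enumerate}
\end{lemma}

\begin{proof}
The closed edges cut the spine into intervals $K$. Put $h_K=\prod_{v_i\in K}h_i\ge1$. If $J=0$, then $Z/Z_0$ is the expectation of $\prod_K\avg{h_K}$, which is $W$. The terms in which a given edge is closed contribute at least $\rho$. This proves part~1.

If an interval carries $r\in\{1,2\}$ of the observed leaves $A,B$, its factor becomes
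\[
\bigl\langle h_K\,((1+q\one_x)/2)^r\bigr\rangle\le\avg{h_K}+q^{r-1}h_K(x)\le2q^{r-1}h_K(x)\avg{h_K}.
\]
Hence $Z/Z_0\le4q^{J-1}h(x)W$. The event in part~2 contributes at least $\Theta q^{J-1}h(x)/4$. If $J=2$, the terms with a closed spine edge contribute at most $4h(x)W$, and those with an open spine in another state contribute at most $W$. This proves part~2.

Deleting a side replaces its $h_i$ by $1$, which cannot increase $W$.
\end{proof}

\begin{lemma}\label{lem:disjoint}
Distinct cherries of $\Tb^*$ have vertex-disjoint spines.
\end{lemma}

\begin{proof}
Suppose the spines of $(A,B)$ and $(A',B')$ meet. Since internal vertices have degree three, they share an edge. Idealize the four blocks. With probability at least $\kappa^4-O^*(\eps)>0$, the leaves $A,B$ are missing, the leaves $A',B'$ are observed, and both spines are clear. By Lemma~\ref{lem:spine}, the posterior probability that the shared edge is closed is then both $\gtrsim1$ and $\lesssim1/q$. This is a contradiction.
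\end{proof}

Root $\Tb^*$ at a leaf. The height of any other vertex is its largest distance to a descendant leaf. A \emph{twig} is the subtree below a vertex of height two, and at least one twig exists. A twig has two branches. One is a cherry $(A,B)$, and the other is either a block $C$ or a cherry $(A',B')$.

By Lemma~\ref{lem:disjoint}, the blocks of the second branch lie in a single side of the spine of $(A,B)$. We call this side \emph{inner} and the other sides \emph{outer}. There is at least one outer side, because $k\ge2$. Call an edge $e$ of $T$ \emph{weak} if
\[
\Lambda(T)\le\Lambda(T\setminus e)+O^*(\eps L).
\]

\begin{lemma}\label{lem:weak}
For every twig, the stem of each outer side is weak.
\end{lemma}

We would like to symmetrize the two branches of the twig, but $A\cup B$ is not a subtree of $T$. We therefore move it together with its outer sides. We will see that carrying these sides along can only help.

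\begin{proof}
Idealize the blocks of the twig. Let $H$ be the pendant subtree of $T$ formed by $A$, $B$, their spine and its outer sides. If the second branch is a cherry, define $H'$ from it in the same way. Otherwise let $H'=C$, which has no spine and no outer sides. The subtrees $H$ and $H'$ are disjoint.

Let $M$ be what remains of $T$ when $H$ and $H'$ are deleted, and let $u,u'\in M$ be their bases. If $H$ and $H'$ have the same stem, then $M$ is empty and $Z(M)=1$. Let $T_1$ be obtained by regrafting $H'$ on the stem of $H$, and $T_2$ by regrafting $H$ on the stem of $H'$. If $M$ is empty, let $T_1=T_2=T$.

Let $z$ be the state of the top vertex of the twig in $T^*$. The \emph{environment} consists of $z$ and the character on the blocks outside the twig. Let $\nu,\nu'$ be the posterior laws of $\sigma_u,\sigma_{u'}$ in $M$ alone. The environment determines the numbers
\[
y=\ln\frac{1+q\nu(z)}2,\qquad y'=\ln\frac{1+q\nu'(z)}2,\qquad
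\gamma=\sum_{S\text{ outer side in }H}\ln h_S(z),
\]
and the number $\gamma'$ defined like $\gamma$ from $H'$. If $M$ is empty, put $y=y'=0$. Note that $\gamma,\gamma'\ge0$.

Call the environment \emph{good} if the following two properties hold.
\begin{itemize}
\item[(G1)] The spine of each branch is clear in $T$ whenever every leaf of the other branch is either missing or observed in state $z$.
\item[(G2)] The spine of $H$ is clear when $H'$ is deleted from $T$. The spine of $H'$, if there is one, is clear when $H$ is deleted.
\end{itemize}

\begin{claim}\label{claim:good}
The environment is good with probability $1-O^*(\eps)$.
\end{claim}

We postpone the proof of the claim. Call $H$ \emph{active} if an open path in $T^*$ joins the top of the twig to a leaf of the first branch, and similarly for $H'$. These events are independent of each other and of the environment. Their probabilities $p,p'$ are at least $\kappa$. An active branch has at least one observed leaf, and its observed leaves have state $z$. If an inactive branch has observed leaves, then its stem in $T^*$ is closed. These leaves then share a \emph{fresh} state, which is uniform and independent of everything else.

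Let $P$ be the number of cherries in the twig with both leaves observed. For $F\in\{T,T_1,T_2\}$ put
\[
V(F)=\ln Z(F)-\ln Z(M)-\sum_{S\text{ outer}}\ln\min_sZ_S(s)-PL ,
\]
where the sum is over the outer sides in both $H$ and $H'$. Fix a good environment and the set of open edges in the twig, and average over the fresh states. We show that the following bounds hold up to $O^*(\eps L)$.
\[
\begin{array}{l|c|c|c}
\text{active}&V(T)\le&V(T_1)\ge&V(T_2)\ge\\ \hline
\text{neither}&0&0&0\\
H\text{ only}&\gamma+y&\gamma+y&\gamma+y'\\
H'\text{ only}&\gamma'+y'&\gamma'+y&\gamma'+y'\\
\text{both}&L+\min\{\gamma+y,\gamma'+y'\}&L+\gamma+\gamma'+y&L+\gamma+\gamma'+y'
\end{array}
\]

For the lower bounds, keep only the terms in which the spines and the stems of the observed leaves are open, and the stem of each of $H,H'$ is open exactly when it is active. (If $M$ is empty, require the common stem to be open exactly when both are active.) These requirements have probability $\gtrsim1$, since a clear spine has $\Theta\gtrsim1$. After the normalization in $V$, an inactive part contributes a factor of at least $1$, or at least $q$ if both its leaves are observed. If the active parts have $J\ge1$ observed leaves in all, they contribute $q^{J-1}$, times $\eee^\gamma$ if $H$ is active, and times $\eee^{\gamma'}$ if $H'$ is active. In this case $M$ contributes $\eee^{y}$ in $T_1$ and $\eee^{y'}$ in $T_2$. This gives the last two columns.

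For the upper bounds, we make observed leaves missing one at a time, using (F3). First remove one observation from each fully observed cherry. This lowers $\ln Z$ by at most $PL$. Next remove each remaining observation with a fresh state. By Jensen's inequality this does not lower the average of $\ln Z$. If both branches are active, remove the observation from one of them, chosen as we like, at a cost of at most $L$.

At most one leaf of the twig is now observed, and its state is $z$. Suppose that none is observed in the second branch. By (G1) and part~1 of Lemma~\ref{lem:spine},
\[
Z(T)\lesssim Z(T\setminus H')\prod_{S\text{ outer side in }H'}\min_sZ_S(s).
\]
This is trivial when $H'=C$. By (G2), Lemma~\ref{lem:spine} applies to $T\setminus H'$. It gives the bound $0$ if no leaf of the twig is observed, and $\gamma+y$ if one is. If the observed leaf is in the second branch, exchange the roles of $H$ and $H'$; when $H'=C$, the last step is just (F3). This gives the first column.

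Let $\omega=p/(p+p')$. Bound the minimum in the table by $(1-\omega)(\gamma+y)+\omega(\gamma'+y')$, and average over the four rows. By \eqref{eq:twin}, the terms in $y$ and $y'$ cancel. In a good environment we obtain
\[
\E\bigl[\omega V(T_1)+(1-\omega)V(T_2)-V(T)\bigr]\ge pp'\bigl(\omega\gamma+(1-\omega)\gamma'\bigr)-O^*(\eps L).
\]
In any environment the left side is at least $-2L$, by (F2). Since $T$ is stuck, Claim~\ref{claim:good} yields $\E[\gamma\,\one_{\mathrm{good}}]=O^*(\eps L)$.

Let $S$ be an outer side in $H$, with stem $e$. We have $0\le\ln h_S(z)\le\min\{\gamma,2L\}$, so $\E\ln h_S(z)=O^*(\eps L)$. The state $x=x_A$ is either $z$ or fresh, and $\avg{\ln h_S}\le\ln(1/\rho)$. Hence $\E\ln h_S(x)=O^*(\eps L)$. When the spine of $(A,B)$ is clear, Lemma~\ref{lem:spine}, applied with and without $S$, gives $Z(T)/Z(T\setminus e)\lesssim h_S(x)$. This ratio never exceeds $q$. By Lemma~\ref{lem:clear}, $e$ is weak.
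\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:good}]
Each pattern of observations in (G1) occurs with probability at least $\kappa^3$, independently of the environment. So (G1) follows from Lemma~\ref{lem:clear}. Property (G2) follows from (G1) if $H'=C$, since deleting $C$ is the same as making it missing. It also follows if $M$ is empty, by part~3 of Lemma~\ref{lem:spine}.

In the remaining case, by symmetry, it suffices to consider deleting $H$. With probability at least $\kappa^3$, independently of the environment, both $A$ and $B$ are observed in a fresh state $x$. A uniform $x$ has $q\nu(x)>1/\eps$ with probability at most $\eps$. So, by Lemma~\ref{lem:clear}, all environments outside a set of probability $O^*(\eps)$ satisfy (G1) and admit a state $x$ with two properties: $q\nu(x)\le1/\eps$, and the spine of $H'$ is clear when $A,B$ are observed in state $x$.

Fix such an environment and such an $x$, and observe $A,B$ in state $x$. Parts~2 and~3 of Lemma~\ref{lem:spine}, applied to $H$ alone, give $m_H\lesssim1+q\one_x$. Let $HM$ denote the inner side of the spine of $H'$, which consists of $H$ and $M$. Then
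\[
Z(HM)=Z(H)Z(M)\sum_s\nu(s)m_H(s)\lesssim Z(H)Z(M).
\]
Also $Z_{HM}\ge\rho Z(H)Z_M$ pointwise. Hence $m_M\lesssim m_{HM}$, and so $h_M\lesssim h_{HM}$, pointwise. Deleting $H$ replaces $h_{HM}$ by $h_M$, so the spine of $H'$ remains clear.
\end{proof}

\subsection{Finding an Improving Move}
\label{sec:move}

A weak edge can be reused elsewhere at little cost. To obtain a gain independent of $n$, we need a weak edge that separates blocks lying close together in $\Tb^*$.

\begin{lemma}\label{lem:count}
If $T$ is stuck, then some weak edge of $\Tb$ separates two blocks that are at most $10$ edges apart in $\Tb^*$.
\end{lemma}

\begin{proof}
Let $\tau\ge1$ be the number of twigs. By Lemma~\ref{lem:weak}, each twig gives a weak edge with an endpoint on one of its spines. The spines are disjoint, so we obtain $r\ge\tau/2$ distinct weak edges. Deleting them from $\Tb$ divides the blocks into, say, $b$ nonempty classes.

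Contract each component of the resulting forest to a point and restore the deleted edges. This gives a tree with $r+1$ vertices. Its vertices that contain no block have degree at least three, so there are at most $b-2$ of them. Thus $r+1\le2b-2$, and
\begin{equation}\label{eq:classes}
b-1>\tau/4 .
\end{equation}

Suppose that blocks of different classes are always at least $11$ edges apart in $\Tb^*$. Let $V_d$ be the set of vertices of $\Tb^*$ at distance at least $d$ from every leaf. Color each vertex by the class of a nearest leaf. At least $b-1$ edges have endpoints of different colors. For such an edge, the distances $d,d'$ from its endpoints to their nearest leaves satisfy $d+d'+1\ge11$ and $|d-d'|\le1$. So both endpoints lie in $V_5$, and therefore $b-1\le|V_5|$.

Both children of a vertex of $V_{d+1}$ lie in $V_d$, so $|V_5|\le|V_3|/4$. The vertices of height at least two form a rooted tree with $\tau$ leaves, and every vertex of $V_3$ has two children in this tree. Hence $|V_3|\le\tau-1$. This contradicts \eqref{eq:classes}.
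\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume that $T$ is stuck. We use the following observation. Suppose an idealized block is observed in state $x$, and its stem is replaced by two edges of parameter $1/2$. Then the middle vertex has state $x$ with posterior probability at least $1/3$. Indeed, let $m\ge1/2$ be the function $m_S$ for the rest of the component, with $m=1$ if there is nothing else. The probability in question is $(1+q)m(x)/(q+qm(x))\ge1/3$.

For TBR, take a weak edge $e$ and blocks $Q,Q'$ as in Lemma~\ref{lem:count}. Let $T'$ be obtained by deleting $e$ and joining the stems of $Q$ and $Q'$. If one of these blocks is an entire component, it is attached at its top vertex. Idealize both blocks. With probability at least $\kappa^{10}$, both are observed and their bases in $T^*$ are joined by an open path. Then they have the same state, and by (F2) the new edge multiplies $Z$ by at least $q/18$. It always multiplies $Z$ by at least $1/2$. Therefore
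\[
\Lambda(T')\ge\Lambda(T\setminus e)+\kappa^{10}L-O^*(\eps^2L)\ge\Lambda(T)+\kappa^{10}L-O^*(\eps L).
\]
The gain exceeds $\eps^2L$.

For SPR, assume the hypothesis of part~2. Take a twig with cherry $(A,B)$, an outer side $S$ with stem $e$ and base $v$, and a block $Q$ in $S$. Let $T'$ be obtained by pruning the complement of $S$ and regrafting it on the stem of $Q$. This joins $v$ to that stem. (If $S=Q$, the topology is unchanged.) Idealize $A$, $B$ and $Q$.

With probability at least $\kappa$, an open path in $T^*$ joins a leaf of $A$ to a leaf of $Q$. So with probability at least $\kappa-O^*(\eps)$, both $A$ and $Q$ are observed in the same state $x$, and the spine is clear. By Lemma~\ref{lem:spine}, the posterior probability of $\sigma_v=x$ in $T\setminus e$ is then $\gtrsim1$. The new edge thus multiplies $Z$ by $\gtrsim q$. Since $e$ is weak, $\Lambda(T')\ge\Lambda(T)+\kappa L-O^*(\eps L)$. This contradicts the assumption that $T$ is stuck.
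\end{proof}

\subsection{Proof of Rapid Mixing: Theorem~\ref{thm:general}}
\label{sec:mixing}

It remains to pass from expected likelihoods to the data, and then to bound the time needed to reach $T^*$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The argument is the same for both chains. Put $\delta=\eps^2$, and let $\ell(T)$ be the maximum of $\sum_i\ln\mu_{T,\theta}(\chi_i)$ over admissible $\theta$. The only property of the weights that we use is
\begin{equation}\label{eq:wl}
|\ln w(T)-\ell(T)|\le2N\qquad\text{for all }T .
\end{equation}
In the bounded setting $\ln w=\ell$. In the unrestricted setting, move each parameter to the nearest point of $[\rho,1-\rho]$. This multiplies the probability of any character by at least $(1-\rho)^{2n}\ge1/2$, so \eqref{eq:wl} holds.

Divide $[\rho,1-\rho]$ into intervals of length between $\rho/(4n)$ and $\rho/(2n)$. Call a product of such intervals, one for each edge, a \emph{cell}. For admissible $\theta$ we have $|\partial\ln\mu_{T,\theta}(\chi)/\partial\theta_e|\le1/\rho$. So $\ln\mu_{T,\theta}(\chi)$ varies by at most $1$ over a cell. There are at most $n^n(4n/\rho)^{2n}$ pairs consisting of a tree and a cell.

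For each such pair with $T\ne T^*$, fix a point $\theta$ of the cell, and take the neighbor $(T',\theta')$ given by Lemma~\ref{lem:key}. The variables $\ln\mu_{T',\theta'}(\chi_i)-\ln\mu_{T,\theta}(\chi_i)$ are independent, lie in $[-2L,2L]$, and have mean at least $\delta L$. By Hoeffding's inequality, their sum is less than $N\delta L/2$ with probability at most $\exp(-N\delta^2/32)$. If $c$ is large enough, a union bound shows that with probability at least $1-\exp(-\kappa^cN)$ this happens for no pair. Fix such data.

Applying this to a cell where $\ell(T)$ is attained, we find that each $T\ne T^*$ has a neighbor $T'$ with
\begin{equation}\label{eq:gap}
\ln w(T')-\ln w(T)\ge N(\delta L/2-5)\ge\Delta:=N\delta L/4 .
\end{equation}
Each step of the chain makes one of at most $4n$ equally likely choices, and then samples from at most $n^2$ trees. So a tree has at most $4n^3$ neighbors. Summing \eqref{eq:gap} in the form $\pi(T)\le\eee^{-\Delta}\pi(T')$ gives
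\[
1-\pi(T^*)\le4n^3\eee^{-\Delta}\le1/100 .
\]

If a tree is sampled from a set in proportion to $w$, the mean of $\ln w$ equals the logarithm of the total weight minus the entropy of the sample. It is therefore at least the maximum of $\ln w$ on the set, minus $2\ln n$. The set always contains the current tree. With probability at least $1/(4n)$ it contains the neighbor from \eqref{eq:gap}. Hence, from any $T\ne T^*$, one step increases $\ln w$ in expectation by at least
\[
\Delta/(4n)-2\ln n\ge\Delta/(8n).
\]
Taking all parameters equal to $1/2$ shows that $-N(nL+2n)\le\ell(T)\le0$. So the range of $\ln w$ is at most $2nNL$. By optional stopping, the expected time to reach $T^*$ is at most $2nNL\cdot8n/\Delta=64n^2/\delta$. The chain thus reaches $T^*$ within $\lceil640n^2/\delta\rceil$ steps with probability at least $9/10$.

By stationarity, the chain started at $T^*$ is elsewhere at any given time with probability at most $(1-\pi(T^*))/\pi(T^*)\le1/99$. So after $\lceil640n^2/\delta\rceil$ steps, the distance to $\pi$ is at most $1/10+1/99+1/100<1/(2\eee)$.
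\end{proof}

\section{Bayesian Inference}
\label{sec:bayes}

Let $\Psi(T,\theta)$ be a prior density on topologies and edge parameters. The posterior probability of $T$ is proportional to
\begin{equation}\label{eq:post}
w(T)=\int\prod_{i=1}^N\mu_{T,\theta}(\chi_i)\,\Psi(T,\theta)\,d\theta .
\end{equation}
With these weights, both heat bath chains have the posterior as their stationary distribution.

\subsection{Extension of Theorem~\ref{thm:general} to Sampling the Posterior}

\begin{theorem}\label{thm:bayes}
Suppose $\Psi(T,\theta)\ge\phi$ for all $T$ and all admissible $\theta$, where $0<\phi\le1$. In the bounded setting, suppose also that $\Psi$ is supported on admissible parameters. Then Theorem~\ref{thm:general} holds for the weights \eqref{eq:post}, provided $N\ge\kappa^{-c}n\ln n+\ln(1/\phi)$.
\end{theorem}

\begin{proof}
We check \eqref{eq:wl}. The integral is at most the maximum likelihood \eqref{eq:weight}, which gives the upper bound. Integrating over a cell where $\ell(T)$ is attained gives
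\[
\ln w(T)\ge\ell(T)-N-\ln(1/\phi)-2n\ln(4n/\rho)\ge\ell(T)-2N .\qedhere
\]
\end{proof}

For example, take a uniform topology and independent exponential branch lengths of a fixed rate, truncated in the bounded setting. For fixed $\kappa$ we have $\ln(1/\phi)=O(n\ln n)$. So Theorem~\ref{thm:main} holds for this posterior, with $C$ depending also on the rate.

\section{Discussion}
\label{sec:discussion}

{\bf Small Alphabets:} The proof compares gains of order $\ln q$ with errors that are negligible only for very large $q$. It gives nothing for nucleotides or amino acids. Only the proof of Lemma~\ref{lem:clear} and the size of $\ln(1/\rho)$ distinguish our two settings. It would be interesting to know whether a constant $q$ also suffices when the fitted branch lengths are unrestricted.

{\bf SPR on Trees of Large Diameter:} Every move in the proof is an SPR move except the final reconnection of a weak edge. SPR can relocate only one end of that edge at a time, which is why the diameter appears in part~2 of Theorem~\ref{thm:general}. We have not shown that this dependence is necessary.

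{\bf Sequence Length and Cost of a Step:} The requirement $N\ge Cn\ln n$ comes from a union bound over all trees and from the drift estimate. In view of \cite{MS,MRS}, it is natural to ask whether $O(\ln n)$ characters suffice in Theorem~\ref{thm:main}. As in \cite{SV}, our stationary distribution is concentrated on $T^*$, and we count transitions without addressing the cost of evaluating $w$.

\end{document}
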